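\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\bf Beyond Sign-RIP: The Fisher Information Threshold for Robust Low-rank Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
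A $d\times d$ matrix of rank $r$ can be recovered from Gaussian measurements even if only a small fraction $\alpha=1-p$ of them is clean. For unrestricted outliers, guarantees based on Sign-RIP need at least order $dr/\alpha^2$ measurements, and this dependence on $\alpha$ has been conjectured to be optimal for efficient algorithms. We determine how many measurements first-order methods need for \emph{every} noise distribution. Up to a universal constant the answer is $dr/J$, where $J$ is the least normalized Fisher information among the Gaussian smoothings of the noise above the target accuracy. The lower bound allows unlimited computation and nearly $dr$ evaluations of the measurement operator and its adjoint. We then show that the worst value of $J$ is $(1+o(1))\alpha^2\log(1/\alpha)/\pi^2$, and that an explicit oscillating substitute for the sign function attains it. This gives a polynomial-time algorithm that does not know the noise distribution and converges linearly from $O(dr/(\alpha^2\log(1/\alpha)))$ measurements, a regime in which Sign-RIP fails. For fixed rank the transition is sharp, and it occurs at $\pi^2dr/(\alpha^2\log(1/\alpha))$.
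\end{abstract}

\section{Introduction}

Robust matrix recovery asks for a $d\times d$ matrix of rank $r$, given $m$ linear measurements of which a fraction $p$ carries arbitrarily large errors. If the errors do not depend on the measurement matrices, recovery is possible for every $p<1$. Ma and Fattahi~\cite{MF21} explained how a simple local search can exploit this. They introduced \emph{Sign-RIP}, which says that the subgradients of the $\ell_1$-loss point towards the ground truth, and proved it for Gaussian measurements when $m$ is of order $dr/(1-p)^4$, up to a logarithm. They later lowered the exponent from four to two~\cite{MF23}.

Two basic questions remain. The first is which feature of the noise decides the number of measurements. The corruption probability is only one feature of a distribution, and the $\ell_1$-loss is only one way to use it. The second is whether $(1-p)^{-2}$ is the true worst-case price. For linear regression, Diakonikolas, Gao, Kane, Lafferty and Pensia~\cite{DGKLP} conjectured that it is.

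We answer both questions for first-order methods, by which we mean all algorithms that reach the measurement operator only by applying it or its adjoint. Throughout, $\alpha=1-p$.
\begin{itemize}
\item[-] \textit{(The threshold for every noise distribution)} Let $J_P(t)$ be $t^2$ times the Fisher information of the noise distribution $P$ smoothed by $\N(0,t^2)$. To reach accuracy $t/2$, order $dr/\inf_{t'\ge t}J_P(t')$ measurements are sufficient and necessary (Theorems~\ref{thm_upper} and~\ref{thm_lower}). The two bounds differ by a universal constant. The algorithm takes logarithmically many steps, while the lower bound holds for nearly $dr$ steps.
\item[-] \textit{(Beating Sign-RIP for all outliers)} A single polynomial-time algorithm converges linearly from $O(dr/(\alpha^2\log(e/\alpha)))$ measurements, whatever the outliers are (Theorem~\ref{thm_universal}). It also applies to regression. Hence the conjectured lower bound $\Omega(d/\alpha^2)$ is false as stated, although it holds up to a logarithm for first-order methods.
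\item[-] \textit{(A sharp transition)} For fixed $r$ and $\alpha\to0$, the worst-case threshold is
\[
m=(1+o(1))\,\frac{\pi^2\,dr}{\alpha^2\log(1/\alpha)}
\]
(Theorem~\ref{thm_sharp}). The constant comes from a classical problem of Mallows and Bickel, which we solve asymptotically in this regime (Theorem~\ref{thm_fisher}).
\end{itemize}
Our lower bounds use no complexity assumption. They concern first-order methods that read the measurements to a finite, but very high, precision, and they do not cover all polynomial-time algorithms.

\paragraph{Notations}
The space $\Sym_d$ of symmetric $d\times d$ matrices carries the trace inner product. We write $\norm{X}_F$ and $\norm{X}$ for the Frobenius and operator norms, and $\norm{X}_{F,k}$ for the maximum of $\inner{X}{Y}$ over $Y\in\Sym_d$ of rank at most $k$ with $\norm{Y}_F\le1$. A nearest positive semidefinite matrix of rank at most $r$ to $Z$ is denoted by $\mathcal H_r(Z)$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$. A random element $A$ of a Euclidean space is \emph{standard Gaussian} if $\inner{A}{x}\sim\N(0,1)$ for every unit $x$. Unless it is defined otherwise, $g$ is a $\N(0,1)$ variable independent of everything else. We put $\sgn(x)=1$ for $x\ge0$ and $\sgn(x)=-1$ otherwise, and $L=\log(1/\alpha)$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal constants, and a subscript shows any further dependence.

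\section{Background and Prior Work}

The unknown is a positive semidefinite $X^\star\in\Sym_d$ of rank at most $r$, where $d\ge2$. We observe $\mathbf y=\A(X^\star)+\mathbf s$, where $\A(X)=(\inner{A_i}{X})_{i\le m}$. The adjoint of $\A$ is $\A^*(w)=\sum_iw_iA_i$.

\begin{assumption}[Measurements and noise]\label{assump}
The matrices $A_i$ are standard Gaussian in $\Sym_d$, and $A_1,\dots,A_m,s_1,\dots,s_m$ are independent. We denote by $P$ the average of the distributions of the $s_i$, and by $s$ a sample from $P$.
\end{assumption}

This assumption is in force throughout. It includes i.i.d.\ noise, and it includes any fixed noise vector, for which $P$ is the empirical distribution. The \emph{outlier model} is the case $P(\{0\})\ge\alpha$. It contains the noise model of~\cite{MF21}, after conditioning on the corrupted positions.

\paragraph{Sign-RIP:} The subgradients of the $\ell_1$-loss at an error $X$ are the matrices $Q=\frac1m\sum_i\sigma_iA_i$, where $\sigma_i$ is the sign of $\inner{A_i}{X}-s_i$, or any number in $[-1,1]$ if the latter vanishes. Sign-RIP with parameters $(r,\delta)$~\cite{MF21} asks for a function $\varphi$ such that
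\[
\norm{Q-\varphi(X)X/\norm{X}_F}_{F,r}\le\delta\varphi(X)
\]
for every nonzero $X$ of rank at most $r$ and every such $Q$. No analysis can prove this property below order $dr/\alpha^2$.

\begin{proposition}\label{prop_sign}
Let $\mathbf s$ be a fixed vector with at most $\alpha m$ zero entries. If $m<dr/(64\alpha^2)$, then Sign-RIP with parameters $(r,1/2)$ fails with probability at least $1-2e^{-cdr}$.
\end{proposition}

\paragraph{The conjectured barrier:} For regression in $\R^d$ in the outlier model, order $d/\alpha$ samples identify the solution, while the known efficient guarantees need order $d/\alpha^2$~\cite{GL20,DNS21}. The paper~\cite{DGKLP} proves a statistical query lower bound of $\widetilde\Omega(\sqrt d/\alpha^2)$, using noise supported on a lattice, and conjectures $\Omega(d/\alpha^2)$. Compton and Schramm~\cite{CS26} reach $\widetilde O(d/\alpha^{4/3})$ for a special noise model in which convex $M$-estimators still need about $d/\alpha^2$ samples. They record $d/\alpha^2$ as the conjectured threshold for general noise.

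\paragraph{Other works.} The Fisher information of smoothed noise is known to govern location estimation~\cite{GLPV22} and, when $m/d$ tends to a constant, $M$-estimation and message passing~\cite{BBEY13,DM16}. In that limit, message passing is optimal among first-order methods with a bounded number of iterations~\cite{CMW20}. For vectors and fixed $\alpha$, the state evolution of Donoho, Johnstone and Montanari~\cite{DJM13} for the dual problem of compressed sensing already points to the least Fisher information as the worst-case threshold. Our results for general $P$ are non-asymptotic, concern low-rank matrices, allow $m/(dr)$ to be arbitrarily large, and exclude nearly $dr$ iterations. Our lower bound is in the query model that Simchowitz, El Alaoui and Recht~\cite{SER18} used for principal components. We borrow their idea of following the likelihood only while the queries have small overlap with the signal.

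Minimizing Fisher information over Gaussian mixtures with a prescribed atom is a problem of Mallows~\cite{Mal78} and Bickel~\cite{Bic83}. Bickel also studied its limiting behavior and compared the optimum with Huber-type rules. We do not know of an earlier determination of the rate in Theorem~\ref{thm_fisher}. Our hard distribution is a localized version of the lattice noise in~\cite{DGKLP}. Our algorithms use singular value projection~\cite{JMD10} and optimal eigenvalue shrinkage~\cite{GD17}.

\section{Our Approach: Score-RIP}\label{sec_score}

We replace the sign by a smooth function $\psi$, which we call a \emph{score}. It need not be monotone, and it changes with the radius $R$ to which $X^\star$ has been localized. Let $\zeta_1,\dots,\zeta_m$ be independent $\N(0,1)$ variables, drawn once by the algorithm, and let $\eta\in(0,1]$. For a matrix $X$ define
\begin{equation}\label{eq_Q}
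\rho_i=\frac{y_i-\inner{A_i}{X}}{R}+\eta\zeta_i,\qquad
Q_\psi(X)=\frac Rm\sum_{i=1}^m\psi(\rho_i)A_i,\qquad
\beta_\psi(X)=\frac1{\eta m}\sum_{i=1}^m\psi(\rho_i)\zeta_i .
\end{equation}
The \emph{slope} and the \emph{size} of $\psi$ at radius $R$ are given by
\[
\varphi_\psi(t)=\E\,\psi'(s/R+tg),\qquad v_\psi^2=\E\left[\psi(s/R+2g)^2+\psi'(s/R+2g)^2\right].
\]
Put $t_X=(\eta^2+\norm{X^\star-X}_F^2/R^2)^{1/2}$. Gaussian integration by parts gives $\E Q_\psi(X)=\varphi_\psi(t_X)(X^\star-X)$ and $\E\beta_\psi(X)=\varphi_\psi(t_X)$. Thus $\zeta$ acts as one extra coordinate in which the error is known. It lets the algorithm measure the slope, and so choose both a score and a step size.

\begin{definition}[Score-RIP]
The measurements satisfy \emph{Score-RIP} with parameters $(\psi,R,\delta)$ if every $X$ of rank at most $r$ with $\norm{X^\star-X}_F\le R$ obeys
\[
\norm{Q_\psi(X)-\varphi_\psi(t_X)(X^\star-X)}_{F,2r}\le\delta R,\qquad |\beta_\psi(X)-\varphi_\psi(t_X)|\le\delta .
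\]
\end{definition}

\begin{theorem}\label{thm_rip}
Let $\psi$ be continuously differentiable with $|\psi|,|\psi'|\le M$, and let $\ell\ge dr$. With probability at least $1-e^{-\ell}$, Score-RIP holds with parameters $(\psi,R,\delta)$, where
\[
\delta=C\eta^{-2}\left(v_\psi\sqrt{\ell/m}+M\ell/m\right).
\]
\end{theorem}

The leading term involves the size of $\psi$ rather than its maximum. A score may therefore be large in places where the noise has little mass.

\begin{algorithm}[tb]
\caption{Projected Score Iteration}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $\A$, $\mathbf y$, the rank bound $r$, a radius $R_0\ge\norm{X^\star}_F$, a level $\kappa>0$, and ordered lists of scores $\Psi_0,\dots,\Psi_{T-1}$;
\STATE Set $X_0=0$ and $\eta=1$;
\FOR{$k=0,\dots,T-1$}
\STATE With $R=2^{-k}R_0$ in~\eqref{eq_Q}, take the first $\psi\in\Psi_k$ with $\beta_\psi(X_k)\ge\kappa$ (stop if there is none);
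\STATE Set $X_{k+1}=\mathcal H_r\left(X_k+Q_\psi(X_k)/\beta_\psi(X_k)\right)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each step of Algorithm~\ref{alg} applies $\A$ once and $\A^*$ once. Its convergence reduces to a one-dimensional condition.

\begin{definition}[Admissible list]
An ordered list of continuously differentiable scores $\psi_j$ with $|\psi_j|,|\psi_j'|\le1$ is \emph{$(\kappa,B)$-admissible at radius $R$} if, for every $t\in[1,\sqrt2]$, there is an index $j$ such that $\varphi_{\psi_j}(t)\ge2\kappa$ and $v_{\psi_i}^2\le B\kappa$ for all $i\le j$.
\end{definition}

\begin{proposition}\label{prop_conv}
Suppose that each $\Psi_k$ has at most $N$ elements and is $(\kappa,B)$-admissible at radius $2^{-k}R_0$. If $m\ge C_B\,dr/\kappa$, then with probability at least $1-TNe^{-c_Bm\kappa}$ we have $\norm{X_k-X^\star}_F\le2^{-k}R_0$ for all $k\le T$.
\end{proposition}

\section{Characterization of the Sample Complexity for Every Noise Distribution}

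Let $f_t$ be the density of $s+tg$, and define
\[
J_P(t)=t^2\int\frac{(f_t')^2}{f_t}=\E\left[\E[g\mid s+tg]^2\right]\in(0,1],\qquad \underline J_P(t)=\inf_{t'\ge t}J_P(t').
\]
The smoothing has a simple source. An iterate at distance $t$ from $X^\star$ has residuals distributed like $s+tg$, so finer features of the noise are hidden from it. The infimum appears because an algorithm has to pass through every distance on its way to $X^\star$.

\begin{theorem}[Sufficiency]\label{thm_upper}
Let $P$ be any distribution, let $0<t\le R_0$, and put $J=\underline J_P(t)$ and $T=\lceil\log_2(2R_0/t)\rceil$. There are explicit lists of $O(1/J)$ scores, built from $P$, with the following property. If $m\ge C\,dr/J$, then Algorithm~\ref{alg} with $\kappa=J/32$ satisfies $\norm{X_T-X^\star}_F\le t/2$ with probability at least $1-CTJ^{-1}e^{-cmJ}$.
\end{theorem}

\begin{definition}[First-order method]
A \emph{first-order method with $T$ calls and precision $\nu$} knows the distributions of $X^\star$ and $\mathbf s$, and receives the entries of $\mathbf y$ rounded to multiples of $\nu$. It makes $T\ge1$ adaptive calls. Each call returns exactly either $\A(Y)$ for a chosen $Y\in\Sym_d$, or $\A^*(w)$ for a chosen $w\in\R^m$. It then outputs $\widehat X$. It may be randomized, and its computation is unrestricted.
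\end{definition}

This class contains the spectrally initialized subgradient method of~\cite{MF21} with any search rank and any step sizes. It also contains gradient methods for arbitrary losses and penalties, and message passing.

\begin{theorem}[Necessity]\label{thm_lower}
Let the noise be i.i.d.\ with any distribution $P$, and let $r\le d/2$ and $0<\nu\le t$. Let $X^\star$ be $2t/\sqrt r$ times a uniformly random orthogonal projection of rank $r$. Every first-order method with $T$ calls and precision $\nu$ satisfies
\[
\PP\left(\|\widehat X-X^\star\|_F\le t/2\right)\lesssim\frac{mJ_P(t)+T\log(emd)\log(emd\,t/\nu)}{dr}.
\]
\end{theorem}

Apply Theorem~\ref{thm_lower} at a scale $t'\ge t$ that nearly attains $\underline J_P(t)$. Together with Theorem~\ref{thm_upper}, it shows that accuracy $t/2$ takes
\[
m\asymp dr/\underline J_P(t)
\]
measurements. Above this range logarithmically many calls suffice, and below it $dr$ calls are needed, up to logarithms. For $P=\N(0,\sigma^2)$ the formula gives the familiar $dr(1+\sigma^2/t^2)$. Neither theorem needs moments, symmetry or a density for $P$, and the condition number of $X^\star$ plays no role.

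\begin{remark}
Our algorithms tolerate the rounding. If $|\psi'|\le M$, rounding changes $Q_\psi$ by at most $M\nu\max_i\norm{A_i}_F$ and $\beta_\psi$ by at most $M\nu\max_i|\zeta_i|/(\eta R)$. For $\nu=t/(emd)^C$ these terms can be absorbed in $\delta$. Theorem~\ref{thm_lower} remains effective for far smaller $\nu$, such as $t\exp(-\sqrt{dr})$.
\end{remark}

{\bf Sketch of the proof for Theorem~\ref{thm_lower}.} Consider the vector $\A(X^\star)$ of noiseless measurements. A call to $\A$ reveals a noisy copy of it. The signal-to-noise ratios of these copies add up to a function of the distance from $X^\star$ to the span of the queries. While this distance is large, all the calls to $\A$ together are worth one noisy copy, and each call to $\A^*$ is worth one number. The information gained is then of order $mJ_P(t)+T$, with logarithms in the second term only. Shortening the distance requires information of order $dr$. The details are in Appendix~\ref{app_lower}.$\hfill\square$

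\section{Robust Matrix Recovery with Unknown Outliers}

We now assume only that $P(\{0\})\ge\alpha$.

\noindent{\bf Intuition behind our analysis.} At unit distance, the slope of the sign function is $\sqrt{2/\pi}\,\E e^{-s^2/2}$. This kernel is nonnegative, so the outliers cannot reduce the slope, and the clean measurements contribute $\sqrt{2/\pi}\,\alpha$. We want a kernel that is still nonnegative and has the same integral, but is taller at zero. For $\Omega\ge1$ define
\begin{equation}\label{eq_S}
S_\Omega(x)=\frac2\pi\int_0^\Omega\left(1-\frac\omega\Omega\right)e^{\omega^2/2}\,\frac{\sin\omega x}{\omega}\,d\omega .
\end{equation}
The factor $e^{\omega^2/2}$ undoes the Gaussian smoothing, and leaves the Fej\'er kernel:
\begin{equation}\label{eq_F}
\E S_\Omega'(x+g)=F(x):=\frac2\pi\int_0^\Omega\left(1-\frac\omega\Omega\right)\cos\omega x\,d\omega=\frac{2(1-\cos\Omega x)}{\pi\Omega x^2}\ge0 .
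\end{equation}
Hence the slope is at least $\alpha F(0)=\alpha\Omega/\pi$. The price is that $S_\Omega$ oscillates near the origin, with amplitude roughly $e^{\Omega^2/2}$. If the noise has much more mass than $\alpha$ near the origin, a monotone score already has a large slope. Otherwise the oscillation adds roughly $\alpha e^{\Omega^2}$ to the variance, which is negligible as long as $\Omega^2$ stays below $L$.

\begin{theorem}[Recovery below the Sign-RIP threshold]\label{thm_universal}
For every $\alpha\in(0,1]$ there are a level $\kappa$ and an explicit list $\Psi$ of $O(\log(e/\alpha))$ scores, depending only on $\alpha$, with the following property. If $P(\{0\})\ge\alpha$ and
\[
m\ge\frac{C\,dr}{\alpha^2\log(e/\alpha)},
\]
then Algorithm~\ref{alg} with $\Psi_k=\Psi$ satisfies $\norm{X_k-X^\star}_F\le2^{-k}R_0$ for all $k\le T$, with probability at least $1-CT\log(e/\alpha)e^{-dr}$.
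\end{theorem}

The list consists of a multiple of $\arctan$, followed by dilations of a multiple of $S_\Omega$. The next result shows that this construction is optimal.

\begin{theorem}[Least Fisher information]\label{thm_fisher}
For every $t>0$, as $\alpha\to0$,
\[
\inf\left\{J_P(t):P(\{0\})\ge\alpha\right\}=(1+o(1))\frac{\alpha^2\log(1/\alpha)}{\pi^2}.
\]
The same holds if $P$ is required to be symmetric with exponential tails.
\end{theorem}

Theorems~\ref{thm_lower},~\ref{thm_universal} and~\ref{thm_fisher} show that, for every $r\le d/2$, the worst-case sample complexity of first-order methods has exact order $dr/(\alpha^2\log(e/\alpha))$. For fixed rank we can also identify the constant.

\begin{theorem}[Sharp transition]\label{thm_sharp}
Fix $r$ and $\gamma\in(0,1)$. Let $d\to\infty$ and $\alpha\to0$, with $m$ and $T$ at most polynomial in $d$, and put $m^\star=\pi^2dr/(\alpha^2\log(1/\alpha))$.
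\begin{enumerate}
\item[(a)] Let $m\ge(1+\gamma)m^\star$. There are $\eta=\eta(\gamma)>0$ and a polynomial-time variant of Algorithm~\ref{alg}, which does not know $P$, with the following property. Whenever $P(\{0\})\ge\alpha$ and $\norm{X^\star}_F\le R_0$, we have $\norm{X_k-X^\star}_F\le(1-\eta)^kR_0$ for all $k\le T$ with probability $1-o(1)$.
\item[(b)] Let $m\le(1-\gamma)m^\star$, and let $\nu\le1$ satisfy $T\log(d)\log(d/\nu)=o(d)$. There are an i.i.d.\ symmetric noise with $P(\{0\})\ge\alpha$ and a random $X^\star$ with $\norm{X^\star}_F=O(md/\nu)$ such that every first-order method with $T$ calls and precision $\nu$ has $\|\widehat X-X^\star\|_F>1/2$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Linear regression]
All the theorems hold for regression in $\R^n$, with $dr$ and $d$ replaced by $n$. One uses the Euclidean norm for $\norm{\cdot}_{F,2r}$, omits projection and shrinkage, and draws the signal in Theorem~\ref{thm_lower} uniformly from a sphere. Lemma~\ref{lem_shrink} is replaced by the fact that a standard Gaussian vector has norm $(1+o(1))\sqrt n$. The rest of the proofs is unchanged. In particular, the problem of~\cite{DGKLP} can be solved in polynomial time from $(\pi^2+o(1))n/(\alpha^2\log(1/\alpha))$ samples.
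\end{remark}

\section{Conclusion}

For first-order methods, the cost of robust matrix recovery is determined by the smoothed Fisher information of the noise at its least favorable scale. In the worst case the sign function misses this optimum by a factor of order $\log(1/\alpha)$, and a deconvolved Fej\'er kernel attains it. The gain is asymptotic, and we make no claim about moderate corruption probabilities.

Two questions are left open. Theorem~\ref{thm_upper} uses knowledge of $P$, and it would be useful to know for which classes of distributions this can be avoided. It would also be interesting to know whether a polynomial-time algorithm of a different kind can go below the threshold of Theorem~\ref{thm_sharp} for all outliers.

\appendix
\section*{\centering\textsc{\huge Appendix}}

\section{Proofs for Score-RIP}

Let $a_i=(A_i,\zeta_i)$, which is standard Gaussian in $\Sym_d\times\R$. Let $\mathcal K$ be the set of pairs $x=(\Delta,\eta)$, $z=(Y,b)$ in which $\Delta$ and $Y$ have rank at most $2r$, $\norm{\Delta}_F\le1$, and $\norm z\le1$.

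\begin{lemma}\label{lem_chain}
Let $f_1,\dots,f_m$ be independent random $C^1$ functions on $\R$, independent of the $a_i$, with $|f_i|,|f_i'|\le M$. Put $v^2=\frac1m\sum_i\E[f_i(2g)^2+f_i'(2g)^2]$ and $\varphi(t)=\frac1m\sum_i\E f_i'(tg)$. For $\ell\ge dr$, with probability at least $1-e^{-\ell}$,
\[
\sup_{(x,z)\in\mathcal K}\left|\frac1m\sum_{i=1}^mf_i(\inner{a_i}{x})\inner{a_i}{z}-\varphi(\norm x)\inner xz\right|\lesssim v\sqrt{\frac{\ell}{\eta m}}+\frac{M\ell}m .
\]
\end{lemma}

\begin{proof}
Write $\xi_i(x,z)=f_i(\inner{a_i}{x})\inner{a_i}{z}$. Gaussian integration by parts gives $\frac1m\sum_i\E\xi_i=\varphi(\norm x)\inner xz$.

Let $(x,z)$ lie in the convex hull of $\mathcal K$. Then $t=\norm x\in[\eta,\sqrt2]$, and $G=\inner{a_i}{x}/t$ is standard normal. At the point $tG$, the ratio of the densities of $\N(0,t^2)$ and $\N(0,4)$ is $\frac2te^{-G^2/2+t^2G^2/8}\le\frac2\eta e^{-G^2/4}$. Hence, for every $h\ge0$,
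\begin{equation}\label{eq_weight}
\E\left[h(tG)e^{G^2/4}\right]\le\frac2\eta\,\E h(2g).
\end{equation}
If $\norm w\le1$, then $\inner{a_i}{w}$ is the sum of $c_wG$, with $|c_w|\le1$, and an independent centered Gaussian of variance at most one. Since $G^{2k}\le4^kk!e^{G^2/4}$, this gives
\begin{equation}\label{eq_cond}
\E\left[(1+\inner{a_i}{w}^2)^k\mid G\right]\le C^kk!\,e^{G^2/4}.
\end{equation}

Take two points of $\mathcal K$ at distance $\epsilon$, and let $(\dot x,\dot z)$ be their difference. Along the segment between them, the derivative of $\xi_i$ is
\[
f_i'(\inner{a_i}{x})\inner{a_i}{\dot x}\inner{a_i}{z}+f_i(\inner{a_i}{x})\inner{a_i}{\dot z}.
\]
For $k\ge2$ we use $|f_i|^k\le M^{k-2}f_i^2$, the same bound for $f_i'$, and then~\eqref{eq_cond} and~\eqref{eq_weight}. By Jensen's inequality along the segment, the increments $D_i$ of $\xi_i$ satisfy
\[
\frac1m\sum_i\E|D_i|^k\le k!\,(C\epsilon)^kM^{k-2}v^2/\eta .
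\]
By Lemma~\ref{lem_aux}(i), for every $\ell'>0$, with probability at least $1-2e^{-\ell'}$,
\begin{equation}\label{eq_link}
\left|\frac1m\sum_i(D_i-\E D_i)\right|\lesssim\epsilon\left(v\sqrt{\frac{\ell'}{\eta m}}+\frac{M\ell'}m\right).
\end{equation}

By Lemma~\ref{lem_aux}(ii), $\mathcal K$ has $2^{-j}$-nets $\mathcal K_j$ of cardinality at most $e^{Cjdr}$ for $j\ge1$. Let $\mathcal K_0$ be one point with $z=0$, where the process vanishes. Link each point of $\mathcal K_j$ to a nearest point of $\mathcal K_{j-1}$, and apply~\eqref{eq_link} to these links with $\epsilon\lesssim2^{-j}$ and $\ell'=C'j\ell$. For large $C'$ the failure probabilities sum to at most $e^{-\ell}$. Summing over $j$ bounds the process on $\bigcup_j\mathcal K_j$, and continuity extends the bound to $\mathcal K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_rip}}
Apply Lemma~\ref{lem_chain} with $f_i(\cdot)=\psi(s_i/R+\cdot)$ and $x=((X^\star-X)/R,\eta)$. The choices $z=(Y,0)$ control $Q_\psi/R$, and the choice $z=(0,1)$ controls $\eta\beta_\psi$.$\hfill\square$

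\subsection{Proof of Proposition~\ref{prop_conv}}
Let $X'=\mathcal H_r(Z)$. Expanding $\norm{X'-Z}_F^2\le\norm{X^\star-Z}_F^2$ gives $\norm{X'-X^\star}_F^2\le2\inner{Z-X^\star}{X'-X^\star}$, and so $\norm{X'-X^\star}_F\le2\norm{Z-X^\star}_{F,2r}$. Consequently, if Score-RIP holds with parameters $(\psi,R,\delta)$, then every $X$ that it covers with $\beta_\psi(X)>0$ satisfies
\begin{equation}\label{eq_step}
\norm{\mathcal H_r\left(X+Q_\psi(X)/\beta_\psi(X)\right)-X^\star}_F\le\frac{4\delta R}{\beta_\psi(X)} .
\end{equation}
At each radius, apply Theorem~\ref{thm_rip} with $M=1$ and $\ell=c_Bm\kappa$ to every score in the list that has $v_\psi^2\le B\kappa$. For small $c_B$ this gives $\delta\le\kappa/8$, and for large $C_B$ we have $\ell\ge dr$. Assume that all these events hold and that $\norm{X_k-X^\star}_F\le R=2^{-k}R_0$. Let $j$ be the index that admissibility provides for $t=t_{X_k}$. Then $\beta_{\psi_j}(X_k)\ge2\kappa-\kappa/8\ge\kappa$, so the algorithm selects an index $i\le j$. Score-RIP holds for $\psi_i$, and~\eqref{eq_step} gives $\norm{X_{k+1}-X^\star}_F\le R/2$.$\hfill\square$

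\section{Proof of Theorem~\ref{thm_upper}}

Every radius used by the algorithm satisfies $4R\ge t$, so $J_P(4R)\ge J$. By Proposition~\ref{prop_conv}, it suffices to construct a $(J/32,C)$-admissible list of length $O(1/J)$ at each such radius. Rescale so that $R=1$.

\paragraph{Step 1: a bounded score keeps half of the information.} Let $u(z)=\E[g\mid s/4+g=z]$, and let $\bar u$ be $u$ clipped to $[-1,1]$. In this step these functions are evaluated at $s/4+g$. Differentiating the posterior mean gives $u'(z)=1-\mathrm{Var}(g\mid s/4+g=z)\le1$, and $u'$ is integrable. Gaussian integration by parts yields
\[
\E[u(u-\bar u)]=\E[g(u-\bar u)]=\E[u'\mathbf 1_{|u|>1}]\le\PP(|u|>1)\le\E[u\bar u].
\]
Therefore $\E[u\bar u]\ge\frac12\E u^2=\frac12J_P(4)\ge J/2$. Define $h(z)=J\bar u(z/4)/(2\E[u\bar u])$. Since $\bar u^2\le u\bar u$, we obtain
\begin{equation}\label{eq_h}
|h|\le1,\qquad \E[g\,h(s+4g)]=J/2,\qquad \E h(s+4g)^2\le J/2 .
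\end{equation}

\paragraph{Step 2: the slope.} For $t_0\in[1,\sqrt2]$ put $\sigma^2=16-t_0^2\ge14$ and $\psi(z)=\E h(z+\sigma g)$. Then $|\psi|,|\psi'|,|\psi''|\le1$. The two smoothings combine to variance $16$, so~\eqref{eq_h} gives $\varphi_\psi(t_0)=\frac14\E[g\,h(s+4g)]=J/8$. Also $\varphi_\psi$ is $1$-Lipschitz. Let the list consist of these functions as $t_0$ runs over a grid of spacing at most $J/16$. At every point of $[1,\sqrt2]$, one of them has slope at least $J/16$.

\paragraph{Step 3: the size.} Let $n_\sigma$ be the density of $\N(0,\sigma^2)$, so that $\psi(s+x)=\int h(s+z)n_\sigma(z-x)\,dz$. By the Cauchy--Schwarz inequality,
\[
\psi(s+x)^2+\psi'(s+x)^2\le\int h(s+z)^2n_4(z)\,dz\cdot\int\frac{n_\sigma(z-x)^2+n_\sigma'(z-x)^2}{n_4(z)}\,dz .
\]
The exponent in the last integral is $-(z-x)^2/\sigma^2+z^2/32$, whose maximum over $z$ is $x^2/(32-\sigma^2)\le x^2/17$. That integral is thus at most $C(1+x^2)e^{x^2/17}$, which has finite expectation at $x=2g$. Averaging over $s$ and using~\eqref{eq_h} gives $v_\psi^2\lesssim J$ for every score in the list.$\hfill\square$

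\section{Proof of Theorem~\ref{thm_lower}}\label{app_lower}

\subsection{The Information Gained by a First-order Method}

We prove a statement that will also be used for Theorem~\ref{thm_sharp}. Let the $A_i$ be standard Gaussian in an arbitrary Euclidean space, and let $x$ be an independent random unit vector in it. Let $\tau\ge1$ and $\epsilon\in(0,1/2]$, and put $\theta=\sqrt{1-\epsilon^2}$ and $\omega=\sqrt{\tau^2-\theta^2}$. Let $\mu:\R\to\R$ be bounded and measurable. We compare two distributions of $(x,\A,\mathbf y)$.
\begin{itemize}
\item[-] Under $\PP$, we have $\mathbf y=\tau\A(x)+\mathbf s+\epsilon\mathbf n$, where $\mathbf s$ is i.i.d.\ from $P$ and $\mathbf n$ is an independent standard Gaussian vector.
\item[-] Under $\QQ$, the pair $(x,\mathbf y)$ has the same distribution as under $\PP$. Given this pair, the vectors $A_i-\tau\mu(y_i)x$ are independent and standard Gaussian.
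\end{itemize}
Let $f$ be the density of $s+g$ and put $u=-f'/f$, so that $u(s+g)=\E[g\mid s+g]$. With $g'$ another independent standard normal variable, define
\[
\mathcal D=\E\left[\left(u(s+g)-\mu(s+g+\omega g')\right)^2\right].
\]

\begin{lemma}\label{lem_info}
Consider a method that receives $\mathbf y$ and makes $T\ge1$ calls. Let $\mathcal E$ be the event that $\tau x$ is at distance less than $\theta$ from the span of its queries to $\A$. Then
\[
\PP(\mathcal E)\log\frac1{\QQ(\mathcal E)}\lesssim\tau^2m\mathcal D+T\log(em)\log(em/\epsilon).
\]
\end{lemma}

\begin{proof}
The left side is at most $\log2$ plus the relative entropy between the distributions of $\mathbf 1_{\mathcal E}$ under $\PP$ and $\QQ$. By convexity, it suffices to bound this relative entropy for a fixed $x$ and a deterministic method. By linearity we may assume that the queries to $\A$ are orthonormal, and likewise those to $\A^*$. We stop the method, without answering, at the first query that makes $\mathcal E$ occur.

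\emph{Step 1: what a call reveals.} Put $\mathbf g=\A(x)$. Let $V$ and $W$ be the spans of the queries made so far to $\A$ and $\A^*$. Let $\rho$ be the distance from $x$ to $V$, and put $\tilde x=\Pi_{V^\perp}x/\rho$, so that
\begin{equation}\label{eq_xt}
\A(\tilde x)=\left(\mathbf g-\A(\Pi_Vx)\right)/\rho .
\end{equation}
Under both distributions, given $(\mathbf y,\mathbf g)$ and the past answers, the block $\Pi_{W^\perp}\A\,\Pi_{(V+\R x)^\perp}$ is standard Gaussian. This is true at the start. It persists because each answer exposes at most one row or column of the block, in a direction determined by the past.

For a new query $w\perp W$, the part of $\A^*(w)$ in $V$ is known, and its part in $(V+\R x)^\perp$ is a fresh Gaussian vector. By~\eqref{eq_xt}, its part along $\tilde x$ is determined by the past and the number $\inner{w}{\mathbf g}$.

For a new query $v\perp V$, put $b=\inner v{\tilde x}$, which we may take to be nonnegative. The new distance is $\rho_+=\rho\sqrt{1-b^2}$. The part of $\A(v)$ in $W$ is known. Its other part is $\Pi_{W^\perp}(b\A(\tilde x)+\sqrt{1-b^2}\,\xi)$, with $\xi$ a fresh standard Gaussian vector. By~\eqref{eq_xt}, the answer is determined by the past and the vector
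\[
\sqrt\lambda\,\mathbf g+\xi,\qquad\text{where}\quad\lambda=\frac{b^2}{\rho^2(1-b^2)}=\frac1{\rho_+^2}-\frac1{\rho^2}.
\]
The distance starts at $1$, and it is at least $\theta/\tau$ after every answered query. Hence the numbers $\lambda$ add up to at most $\Lambda=\omega^2/\theta^2$.

\emph{Step 2: one noisy copy suffices.} Let $Z_\lambda=\lambda\mathbf g+B_\lambda$ for $0\le\lambda\le\Lambda$, where $B$ is an independent Brownian motion in $\R^m$. The vectors in Step 1 can be produced as normalized increments of $Z$ over consecutive intervals, or as pure noise when $\lambda=0$. The path $Z$ can be generated from $Z_\Lambda$ and an independent Brownian bridge. Put $\xi_0=B_\Lambda/\sqrt\Lambda$ and
\[
\mathbf g'=(\omega\mathbf g+\theta\xi_0)/\tau,\qquad \mathbf g''=(\theta\mathbf g-\omega\xi_0)/\tau .
\]
Then $\mathbf g'$ is a multiple of $Z_\Lambda$, and $\tau\mathbf g=\omega\mathbf g'+\theta\mathbf g''$. Thus one randomized procedure, the same under $\PP$ and $\QQ$, simulates $\mathbf 1_{\mathcal E}$ from $\mathbf y$, $\mathbf g'$, and numbers $\inner{w_j}{\mathbf g''}$ with adaptively chosen orthonormal $w_j$. We may assume that there are exactly $\min\{T,m\}$ such numbers. By data processing, it suffices to bound the relative entropy of these data.

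Write $\boldsymbol\mu=(\mu(y_i))_{i\le m}$. Under $\QQ$ and given $\mathbf y$, the vectors $\mathbf g'$ and $\mathbf g''$ are independent, with distributions $\N(\omega\boldsymbol\mu,I)$ and $\N(\theta\boldsymbol\mu,I)$. Under $\PP$, put $G=\theta\mathbf g''+\epsilon\mathbf n$ and $\mathbf n'=\epsilon\mathbf g''-\theta\mathbf n$. Then $\mathbf g',G,\mathbf n'$ are independent standard Gaussian vectors, independent of $\mathbf s$, and
\[
\mathbf y=\omega\mathbf g'+\mathbf s+G,\qquad \mathbf g''=\theta G+\epsilon\mathbf n' .
\]
All expectations below are under $\PP$.

\emph{Step 3: the cost of the noisy copy.} Given $\mathbf y$, the coordinates of $\mathbf g'$ are independent. The $i$th has density proportional to $e^{-z^2/2}f(y_i-\omega z)$. The logarithm of its density with respect to $\N(\omega\mu(y_i),1)$ has derivative $\omega(u(y_i-\omega z)-\mu(y_i))$. By Lemma~\ref{lem_aux}(iii), the pair $(\mathbf y,\mathbf g')$ contributes at most $\omega^2m\mathcal D/2$ to the relative entropy.

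\emph{Step 4: the cost of the numbers.} Let $\mathcal F$ be generated by $\mathbf y$, $\mathbf g'$ and the randomness of the procedure. Condition on $\mathcal F$ and the earlier numbers. Under $\QQ$, the $j$th number has distribution $\N(\theta\inner{w_j}{\boldsymbol\mu},1)$. Under $\PP$, if we also condition on $G$, it has distribution $\N(\theta\inner{w_j}{G},\epsilon^2)$. By the chain rule and convexity, the numbers contribute at most
\begin{equation}\label{eq_numbers}
T\log(1/\epsilon)+\tfrac12\E\norm{\Pi_W(G-\boldsymbol\mu)}^2,
\end{equation}
where $W$ is now the span of all the $w_j$. The same description and the capacity of the Gaussian channel give
\[
I(G;W\mid\mathcal F)\le\tfrac T2\log(1+m/\epsilon^2).
\]

We bound the effect of the adaptive choice of $W$ as in~\cite{RZ16}. Given $\mathcal F$, the coordinates $G_i$ are independent with means $u(s_i+G_i)$, so $\E\norm{\E[G\mid\mathcal F]-\boldsymbol\mu}^2=m\mathcal D$. Let $\bar G$ be $G$ clipped entrywise at $K=2\sqrt{\log(em)}$, so that $\E\|G-\bar G\|^2\lesssim1$. Put $D=\bar G-\E[\bar G\mid\mathcal F]$. Hoeffding's lemma gives $\E[e^{\inner zD}\mid\mathcal F]\le e^{K^2\norm z^2/2}$. For a fixed subspace $W_0$ of dimension at most $T$, average this over $z\sim\N(0,\Pi_{W_0}/(2K^2))$ to get
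\[
\E\left[\exp\left(\norm{\Pi_{W_0}D}^2/(4K^2)\right)\mid\mathcal F\right]\le2^{T/2}.
\]
Lemma~\ref{lem_aux}(iv), applied given $\mathcal F$, shows that $\E\norm{\Pi_WD}^2\le4K^2(I(G;W\mid\mathcal F)+T)$. Finally, $G-\boldsymbol\mu$ is the sum of $\E[G\mid\mathcal F]-\boldsymbol\mu$, of $D$, and of the conditionally centered version of $G-\bar G$. Hence~\eqref{eq_numbers} is at most $C(m\mathcal D+T\log(em)\log(em/\epsilon))$.
\end{proof}

\subsection{Completing the Proof}

We use a simple fact about rounding. A Gaussian variable of variance at least one has density at most $C/\nu$ modulo $\nu$, for $\nu\le1$. Therefore, if $\tau\ge1$ and $(b,b')$ is independent of $g$,
\begin{equation}\label{eq_round}
\PP\left(\tau g+b\text{ and }\tau g+b'\text{ round to different multiples of }\nu\right)\lesssim\E|b-b'|/\nu .
\end{equation}

Rescale so that $t=1$, and write $X^\star=2x$. We may assume that $T\le cdr$ for a small $c$, since the claim is trivial otherwise. Put $\epsilon=\nu/(2md^2)$. By~\eqref{eq_round}, adding $\epsilon\mathbf n$ to $\mathbf y$ changes the input of the method with probability at most $C/d^2$. Let the method make the extra call $\A(\widehat X)$ at the end. Then $\|\widehat X-X^\star\|_F\le1/2$ implies $\mathcal E$. We apply Lemma~\ref{lem_info} with $\tau=2$ and $\mu=0$, for which $\mathcal D=J_P(1)$.

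Under $\QQ$, the span $V$ of the queries is independent of $x$. On $\mathcal E$ we have $\norm{\Pi_Vx}_F\ge\sqrt3/2$, whereas $\norm{\E x}_F=\sqrt{r/d}\le1/\sqrt2$. Thus $\norm{\Pi_V(x-\E x)}_F\ge1/7$. Write $x=O\Pi_0O^\top/\sqrt r$, where $\Pi_0$ is a fixed projection and $O$ is uniform on $SO(d)$. For a unit matrix $Y$, the function $O\mapsto\inner Yx$ is $2/\sqrt r$-Lipschitz. Lemma~\ref{lem_aux}(v) and a $1/2$-net of the unit sphere of $V$ give
\[
\QQ(\mathcal E)\le2\cdot5^{T+1}e^{-c'dr}\le e^{-c'dr/2}.
\]
Lemma~\ref{lem_info} now gives the stated bound.$\hfill\square$

\section{Proofs for Unknown Outliers}

The condition $P(\{0\})\ge\alpha$ is invariant under scaling, so we always rescale to $R=1$. We measure the mass of the rescaled noise near the origin by $q=\E(1+s^2)^{-1}$. The inequality $1+(a+b)^2\le2(1+a^2)(1+b^2)$, used in both directions, gives
\begin{equation}\label{eq_q}
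\varphi_{\arctan}(t)=\E\frac1{1+(s+tg)^2}\asymp q\qquad(0\le t\le2).
\end{equation}

\begin{lemma}\label{lem_S}
Let $\Omega\ge1$ and $M=C\Omega^3e^{\Omega^2/2}$. Then
\begin{equation}\label{eq_Sbound}
|S_\Omega'(x)|+|S_\Omega(x)-\sgn(x)|\le M/\sqrt{1+x^2}.
\end{equation}
If $P(\{0\})\ge\alpha$ and $0<t_0\le t$, then $\psi=S_\Omega(\cdot/t_0)$ satisfies
\begin{equation}\label{eq_Sslope}
\varphi_\psi(t)\ge\frac{\alpha\Omega}{\pi t_0}\exp\left(-\frac{\Omega^2}2\left(\frac{t^2}{t_0^2}-1\right)\right).
\end{equation}
\end{lemma}

\begin{proof}
We have $S_\Omega'(x)=\frac2\pi\int_0^\Omega h(\omega)\cos\omega x\,d\omega$ with $h(\omega)=(1-\omega/\Omega)e^{\omega^2/2}$. Here $h(\Omega)=0$, and $|h|,|h'|,|h''|\lesssim\Omega^2e^{\Omega^2/2}$ on $[0,\Omega]$. Two integrations by parts give $|S_\Omega'(x)|\lesssim\Omega^3e^{\Omega^2/2}/(1+x^2)$. By Fourier inversion, $\int S_\Omega'=2h(0)=2$. Since $S_\Omega$ is odd, it tends to $\pm1$ at $\pm\infty$. Integrating the bound on $S_\Omega'$ from infinity proves~\eqref{eq_Sbound}.

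Put $\sigma^2=t^2/t_0^2-1$. By~\eqref{eq_F} and $F\ge0$,
\[
\varphi_\psi(t)=\frac1{t_0}\E F(s/t_0+\sigma g)\ge\frac\alpha{t_0}\E F(\sigma g)=\frac{2\alpha}{\pi t_0}\int_0^\Omega\left(1-\frac\omega\Omega\right)e^{-\sigma^2\omega^2/2}\,d\omega,
\]
which implies~\eqref{eq_Sslope}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_universal}}

Take $\Omega^2=1+L/2$, so that $M\lesssim\Omega^3\alpha^{-1/4}$. Put $\lambda=c\alpha\Omega$ with a small $c\le1$. The list is
\[
\psi_0=\lambda\arctan,\qquad \psi_j=\lambda S_\Omega(\cdot/t_j)\quad\text{for all }j\ge1\text{ with }t_j^2:=(1+\Omega^{-2})^{j-1}\le2 .
\]
It has $O(\Omega^2)$ elements. Since $\alpha\Omega M^2\lesssim\Omega^7\alpha^{1/2}\lesssim1$, these functions and their derivatives are bounded by one when $c$ is small. We always have $v_{\psi_0}^2\lesssim\lambda^2$. Let $t\in[1,\sqrt2]$.

\begin{itemize}
\item[-] {\it Case 1: $q\ge\lambda$.} By~\eqref{eq_q}, $\varphi_{\psi_0}(t)\gtrsim\lambda^2$.
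\item[-] {\it Case 2: $q<\lambda$.} By~\eqref{eq_Sbound} and~\eqref{eq_q}, every $j\ge1$ has $v_{\psi_j}^2\lesssim\lambda^2(1+M^2q)\lesssim\lambda^2$. For the largest $t_j\le t$, inequality~\eqref{eq_Sslope} gives $\varphi_{\psi_j}(t)\ge\lambda\alpha\Omega e^{-1/2}/(\sqrt2\pi)\gtrsim\lambda^2$.
\end{itemize}
In both cases the list is $(\kappa,C)$-admissible with $\kappa=c'\lambda^2\asymp\alpha^2\log(e/\alpha)$. Proposition~\ref{prop_conv} finishes the proof.$\hfill\square$

\subsection{Proof of Theorem~\ref{thm_fisher}}

By scaling we may take $t=1$. For a smooth score that is bounded together with its derivative, $\varphi_\psi(1)=\E[g\,\psi(s+g)]$. The Cauchy--Schwarz inequality therefore gives
\[
J_P(1)\ge\varphi_\psi(1)^2/\E\psi(s+g)^2 .
\]
If $q>\alpha L^2$, the choice $\psi=\arctan$ gives $J_P(1)\gtrsim\alpha^2L^4$. Otherwise, fix a small $\eta>0$ and take $\psi=S_\Omega$ with $\Omega^2=(1-\eta)L$. Then
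\begin{equation}\label{eq_Mq}
M^2q\lesssim L^3\alpha^{-(1-\eta)}\cdot\alpha L^2=o(1).
\end{equation}
By~\eqref{eq_Sbound} and~\eqref{eq_q}, $\E\psi(s+g)^2\le1+o(1)$. With~\eqref{eq_Sslope} this gives $J_P(1)\ge(1-\eta-o(1))\alpha^2L/\pi^2$, which proves the lower bound.

The upper bound follows from the next lemma, whose conclusion implies $J_P(1)=\E u(s+g)^2=(4+o(1))a^2$.

\begin{lemma}[Least favorable outliers]\label{lem_hard}
Fix $\gamma>0$ and let $\alpha\to0$. There are a symmetric $P$ with exponential tails and $P(\{0\})\ge\alpha$, and a number $a>0$ with $4a^2\le(1+\gamma)\alpha^2L/\pi^2$, such that the density $f$ of $s+g$ and $u=-f'/f$ satisfy
\[
\sup f\lesssim a,\qquad \E\left[\left(u(s+g)-2a\,\sgn(s+g)\right)^2\right]=o(a^2).
\]
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ with $(1+\epsilon)^4\le1+\gamma$. Put $\Omega=(1+\epsilon)\sqrt L$, $h=2\pi/\Omega$ and $a=(1+\epsilon)\alpha/h$, which satisfies the required bound. Let
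\[
w(x)=ae^{-2a|x|},\qquad \chi(x)=ae^{-\epsilon x^2/2-2a^2/\epsilon}.
\]
Then $w$ is a probability density, and $\chi\le w$ because $\epsilon x^2/2+2a^2/\epsilon\ge2a|x|$. We move the part $\chi$ of $w$ onto a lattice, and let $P$ be the normalization of
\[
(w-\chi)\,dx+h\sum_{j\in\mathbb Z}\chi(jh)\,\delta_{jh}.
\]
By Poisson summation, the convolution of this measure with $\N(0,1)$ has density $f_0+f_1$, where $f_0(x)=\E w(x-g)$ and
\[
f_1(x)=\frac{\chi(0)}{\sqrt{1+\epsilon}}\sum_{j\ne0}\exp\left(\frac{-\epsilon x^2-j^2\Omega^2+2\mathrm ij\Omega x}{2(1+\epsilon)}\right).
\]
Hence
\begin{equation}\label{eq_ripple}
|f_1(x)|+|f_1'(x)|\lesssim_\epsilon a\,\Omega\,\alpha^{(1+\epsilon)/2}e^{-c_\epsilon x^2}.
\end{equation}
The total mass is therefore $1+o(1)$, and the atom at zero is $(1+\epsilon+o(1))\alpha$. For small $\alpha$ we have $w/2\le f_0\le a$, and~\eqref{eq_ripple} gives $f_1=o(w)$ uniformly. Thus $w/3\le f\le2a$.

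Since $w'=-2a\,\sgn\cdot w$ almost everywhere,
\[
|f_0'(x)+2a\,\sgn(x)f_0(x)|=2a\left|\E\left[w(x-g)\left(\sgn(x)-\sgn(x-g)\right)\right]\right|\le4a^2\,\PP(|g|\ge|x|).
\]
Together with~\eqref{eq_ripple} and $f\ge w/3$, this gives
\[
\int\frac{(f'+2a\,\sgn\cdot f)^2}{f}\lesssim_\epsilon a^3+a\,\Omega^2\alpha^{1+\epsilon}=o(a^2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm_sharp}(a)}

The projection $\mathcal H_r$ loses a constant factor, so we replace it by shrinkage. For $\vartheta\ge0$, let $h_\vartheta(\lambda)=\sqrt{\lambda^2-4\vartheta^2}$ if $\lambda\ge2\vartheta$, and $h_\vartheta(\lambda)=0$ otherwise. Let $\mathcal S_{r,\vartheta}$ apply $h_\vartheta$ to the $r$ largest eigenvalues of a matrix and set the others to zero.

\begin{lemma}\label{lem_shrink}
Let $W$ be $\sqrt{2/d}$ times a standard Gaussian element of $\Sym_d$. Let $u_1,\dots,u_r$ be deterministic orthonormal vectors, and let $\delta_d\to0$. With probability $1-o(1)$,
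\[
\norm{\mathcal S_{r,\vartheta}(X+\vartheta W+E)-X}_F\le\vartheta\sqrt{2r}+o(1)
\]
uniformly over $X=\sum_{i\le r}\theta_iu_iu_i^\top$ with $\theta_1\ge\dots\ge\theta_r\ge0$, $\vartheta\in[0,1]$, and $E\in\Sym_d$ with $\norm E\le\delta_d$.
\end{lemma}

\begin{proof}
It suffices to prove the claim along a further subsequence of any subsequence. We may therefore assume that the following hold almost surely: $\norm W\to2$; $\norm{Wu_i}\to1$ for all $i$; and, for every $k\le r$, the limits in Lemma~\ref{lem_aux}(vi) hold for the compression of $W$ to $\{u_1,\dots,u_k\}^\perp$, for all distinct positive rational spikes on $u_{k+1},\dots,u_r$.

Take any sequence of allowed $(X,\vartheta,E)$. After passing to a subsequence, $\vartheta$ converges, $\theta_1,\dots,\theta_k\to\infty$, and the other $\theta_i$ converge, for some $0\le k\le r$. Split $X=X_1+X_2$ accordingly. Write $Y=X_1+N$, where $N=X_2+\vartheta W+E$ has bounded operator norm. Below, $o(1)$ for a matrix refers to the operator norm.

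Let $\Pi$ project onto the kernel of $X_1$, and let $\Pi'$ project onto the complement of the top $k$ eigenvectors of $Y$. The Davis--Kahan theorem gives $\Pi'-\Pi=o(1)$. Weyl's inequality gives $\norm{Y\Pi'}\le\norm N$, and so $\norm{X_1\Pi'}\le2\norm N$. Thus $\Pi'X_1\Pi'=(\Pi'-\Pi)X_1\Pi'=o(1)$, and
\[
Y\Pi'=\Pi'Y\Pi'=Y_2+o(1),\qquad\text{where}\quad Y_2=X_2+\vartheta\Pi W\Pi .
\]

By polynomial approximation, $(\vartheta,Z)\mapsto h_\vartheta(Z)$ is uniformly continuous in operator norm on bounded sets, uniformly in $d$. Also $h_\vartheta(\lambda)-\lambda\to0$ as $\lambda\to\infty$. Hence $h_\vartheta(Y)=Y-Y_2+h_\vartheta(Y_2)+o(1)$. The $(r+1)$st eigenvalue of $Y$ and the $(r-k+1)$st eigenvalue of $Y_2$ are at most $2\vartheta+o(1)$. It follows that
\[
\mathcal S_{r,\vartheta}(Y)-X=\vartheta(W-\Pi W\Pi)+\left(\mathcal S_{r-k,\vartheta}(Y_2)-X_2\right)+o(1).
\]
All the displayed matrices have rank $O(r)$, so the remainder is also small in Frobenius norm. The two main terms are orthogonal. The first has squared Frobenius norm at most $2\vartheta^2\sum_{i\le k}\norm{Wu_i}^2=2k\vartheta^2+o(1)$.

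Consider the second, first for $\vartheta=1$ and distinct rational spikes. By Lemma~\ref{lem_aux}(vi), a spike $\theta\le1$ is estimated by zero in the limit, and contributes $\theta^2\le1$ to the squared error. A spike $\theta>1$ is estimated by $h_1(\theta+1/\theta)=\theta-1/\theta$, and contributes
\[
\theta^2-2\theta(\theta-1/\theta)(1-\theta^{-2})+(\theta-1/\theta)^2=2-\theta^{-2}\le2 .
\]
By scaling and the continuity above, the second term has squared norm at most $2(r-k)\vartheta^2+o(1)$ for arbitrary spikes, if $\vartheta$ has a positive limit. If $\vartheta\to0$, it tends to zero by the same continuity.
\end{proof}

\paragraph{The algorithm.} Choose $\eta\in(0,1/4)$ with $(1-3\eta)^{-1}(1+\gamma)^{-1/2}\le1-2\eta$, and use this $\eta$ in~\eqref{eq_Q}. Put $\Omega^2=(1-\eta)L$ and
\[
\psi_0=\arctan,\qquad\psi_j=S_\Omega(\cdot/t_j)\quad\text{for all }j\ge1\text{ with }t_j^2:=\eta^2(1+\eta\Omega^{-2})^{j-1}\le1+\eta^2 .
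\]
There are $O_\eta(L)$ scores. Start from $X_0=0$. At step $k$ use $R=(1-\eta)^kR_0$, and write $Q_j$ and $\beta_j$ for the quantities~\eqref{eq_Q} of $\psi_j$ at $X_k$. If $\beta_0\ge\alpha L$, set $X_{k+1}=\mathcal H_r(X_k+Q_0/\beta_0)$. Otherwise choose the $j\ge1$ with the largest $\beta_j$, and set
\[
X_{k+1}=\mathcal S_{r,\vartheta}(X_k+Q_j/\beta_j),\qquad \vartheta=\frac R{\beta_j}\sqrt{\frac d{2m}} .
\]

\paragraph{The analysis.} We apply Lemma~\ref{lem_chain} with $\ell=dr$ a total of $O_\eta(TL)$ times. This number is polynomial in $d$, so all the resulting events hold with probability $1-o(1)$. Rescale so that the current radius is one, and assume that $\Delta=X^\star-X_k$ has $\norm\Delta_F\le1$. We show that the next error is at most $1-\eta$. All the $o(\cdot)$ terms will be uniform in $k$. By assumption,
\begin{equation}\label{eq_m}
\sqrt{dr/m}\le\frac{\alpha\sqrt L}{\pi\sqrt{1+\gamma}} .
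\end{equation}

The score $\psi_0$ satisfies Score-RIP with $\delta=O_\eta(\alpha\sqrt L)$. If $\beta_0\ge\alpha L$, then~\eqref{eq_step} bounds the next error by $O_\eta(L^{-1/2})$, and we are done. By~\eqref{eq_q}, this case occurs whenever $q>\alpha L^2$. In the other case we may therefore assume $q\le\alpha L^2$.

For $j\ge1$, apply Lemma~\ref{lem_chain} to $f_i(\cdot)=\psi_j(s_i+\cdot)-\sgn(s_i)$. These functions have slope $\varphi_{\psi_j}$. They and their derivatives are bounded by $O_\eta(M)$, and $M\alpha\sqrt L=o(1)$. Given $s$, the signs of $s+2g$ and $s$ differ with probability at most $C/(1+s^2)$. Hence~\eqref{eq_Sbound},~\eqref{eq_q} and~\eqref{eq_Mq} give $v^2\lesssim_\eta M^2q=o(1)$. By~\eqref{eq_m}, the deviation in Lemma~\ref{lem_chain} is $o(\alpha\sqrt L)$.

The part that we subtracted does not depend on $j$, $k$ or $\Delta$. Define $W$ by $\frac1m\sum_i\sgn(s_i)A_i=\sqrt{d/(2m)}\,W$. It is distributed as in Lemma~\ref{lem_shrink}. Also $\frac1m\sum_i\sgn(s_i)\zeta_i$ has distribution $\N(0,1/m)$, so it is $o(\alpha\sqrt L)$ with probability $1-o(1)$. With $t=t_{X_k}$, we conclude that for all $j\ge1$
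\[
\norm{Q_j-\varphi_{\psi_j}(t)\Delta-\sqrt{d/(2m)}\,W}=o(\alpha\sqrt L),\qquad |\beta_j-\varphi_{\psi_j}(t)|=o(\alpha\sqrt L).
\]

For the largest $t_j\le t$, inequality~\eqref{eq_Sslope} gives
\[
\varphi_{\psi_j}(t)\ge\frac{\alpha\sqrt{(1-\eta)L}\,e^{-\eta/2}}{\pi\sqrt{1+\eta^2}}\ge(1-2\eta)\frac{\alpha\sqrt L}\pi .
\]
So the selected index has $\beta_j\ge(1-3\eta)\alpha\sqrt L/\pi$. It follows that $X_k+Q_j/\beta_j=X^\star+\vartheta W+E$ with $\norm E=o(1)$. By~\eqref{eq_m} and the choice of $\eta$, we have $\vartheta\sqrt{2r}=\sqrt{dr/m}/\beta_j\le1-2\eta$. Lemma~\ref{lem_shrink}, which covers all rescalings of $X^\star$ at once, bounds the next error by $1-2\eta+o(1)\le1-\eta$.$\hfill\square$

\subsection{Proof of Theorem~\ref{thm_sharp}(b)}

Take $P$ and $a$ from Lemma~\ref{lem_hard}. Put $n=r(d-r)$, $\tau=2/\gamma$ and $\epsilon=\nu/(2md^2)$. For large $d$,
\begin{equation}\label{eq_snr}
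4a^2m\le(1-\gamma^2)dr\le(1-\gamma^2/2)n .
\end{equation}

\paragraph{Step 1: vectors.} Let $x$ be uniform on the unit sphere of $\R^n$. Consider any method with $T+1$ calls, and apply Lemma~\ref{lem_info} with $\mu=2a\,\sgn$. Since $\sup f\lesssim a$, the signs of $s+g$ and $s+g+\omega g'$ differ with probability $O(a\tau)=o(1)$. Lemma~\ref{lem_hard} then gives $\mathcal D=o(a^2)$. By~\eqref{eq_snr} and the assumption on $T$, the right side in Lemma~\ref{lem_info} is $o(n)$.

Under $\QQ$, the data depend on $x$ only through
\[
Z=\frac1{\sqrt m}\sum_i\sgn(y_i)A_i=2a\tau\sqrt m\,x+\xi,
\]
where $\xi$ is standard Gaussian and independent of $x$. By~\eqref{eq_snr}, $(2a\tau\sqrt m)^2\le(\tau^2-2)n$. Let $\phi$ be the angle between $x$ and $Z$, and let $\xi^\perp$ be the part of $\xi$ orthogonal to $x$. Then
\[
\tau^2\sin^2\phi=\frac{\tau^2\|\xi^\perp\|^2}{(2a\tau\sqrt m+\inner\xi x)^2+\|\xi^\perp\|^2}.
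\]
If $\|\xi^\perp\|^2=n$ and $\inner\xi x=0$, the right side is at least $\tau^2/(\tau^2-1)>1$. By Gaussian concentration, it exceeds $1+c_\gamma$ except with probability $e^{-c_\gamma n}$.

Given the data and $\phi$, the part of $x$ orthogonal to $Z$ has a uniformly distributed direction in $Z^\perp$. The span $V$ of the queries is determined by the data and the randomness of the method, and it has dimension $o(n)$. Hence the squared distance from $x$ to $V+\R Z$ is at least $\sin^2\phi/(1+c_\gamma)$, except with probability exponentially small in $n$. Therefore $\QQ(\mathcal E)\le e^{-c_\gamma'n}$, and Lemma~\ref{lem_info} gives $\PP(\mathcal E)=o(1)$. As before, a method with $T$ calls can use the extra call on its output. So it estimates $\tau x$ to within $1/2$ with probability $o(1)$.

\paragraph{Step 2: matrices.} Identify $\R^n$ isometrically with the subspace $\mathcal T\subset\Sym_d$ of matrices $\left(\begin{smallmatrix}0&B^\top\\B&0\end{smallmatrix}\right)$, where $B\in\R^{(d-r)\times r}$. Let $B$ correspond to $\tau x$, put $K=md/\nu$, and define
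\[
X^\star=\begin{pmatrix}KI_r&B^\top\\B&BB^\top/K\end{pmatrix}.
\]
This matrix is positive semidefinite of rank $r$, and its projection onto $\mathcal T$ is $\tau x$. By~\eqref{eq_round}, deleting the block $BB^\top/K$ and adding $\epsilon\mathbf n$ changes the rounded measurements with probability $O(m(\tau^2/K+\epsilon)/\nu)=o(1)$.

After this change, a vector method can simulate any matrix method with the same number of calls. It draws the restriction of $\A$ to $\mathcal T^\perp$ itself, adds the contribution of $KI_r$ to its own measurements, and rounds them. At the end it outputs $\Pi_{\mathcal T}\widehat X$, whose distance to $\tau x$ is at most $\|\widehat X-X^\star\|_F$. Step 1 finishes the proof.$\hfill\square$

\section{Proof of Proposition~\ref{prop_sign}}

Take $X=te_1e_1^\top$ with $t>0$ sufficiently small. Then almost surely $Q=\frac1m\sum_i\sigma_iA_i$, where $\sigma_i=\sgn((A_i)_{11})$ if $s_i=0$, and $\sigma_i=-\sgn(s_i)$ otherwise. Let $Q'$ be $Q$ with its first row and column set to zero. Sign-RIP with $\delta=1/2$ would give $\norm{Q'}_{F,r}\le\varphi(X)/2\le Q_{11}$.

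The signs are independent of the entries that make up $Q'$. Thus $m\norm{Q'}_F^2$ is chi-squared with $d(d-1)/2\ge d^2/4$ degrees of freedom. With probability at least $1-e^{-cd^2}$, we therefore have $\norm{Q'}_{F,r}^2\ge\frac rd\norm{Q'}_F^2\ge dr/(16m)$. On the other hand, $Q_{11}$ has mean at most $\alpha$ and is an $m^{-1/2}$-Lipschitz function of standard normal variables. So $Q_{11}\le\alpha+\frac18\sqrt{dr/m}$ with probability at least $1-e^{-dr/128}$. The three inequalities together force $m\ge dr/(64\alpha^2)$.$\hfill\square$

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem_aux}
The following results are standard.
\begin{enumerate}
\item[(i)] (Bernstein's inequality~\cite{BLM13}) Let $D_i$ be independent with $\sum_i\E|D_i|^k\le\frac12k!\,\sigma^2b^{k-2}$ for all integers $k\ge2$. Then $|\sum_i(D_i-\E D_i)|\le\sigma\sqrt{2\ell}+b\ell$ with probability at least $1-2e^{-\ell}$.
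\item[(ii)] (Covering numbers~\cite{CP11}) For $\epsilon\le1$, the matrices in $\Sym_d$ of rank at most $k$ and Frobenius norm at most one have an $\epsilon$-net of cardinality at most $(C/\epsilon)^{Cdk}$.
\item[(iii)] (Logarithmic Sobolev inequality~\cite{BLM13}) If a distribution has a smooth positive density $h$ with respect to $\N(b,1)$, then its relative entropy with respect to $\N(b,1)$ is at most half of its expectation of $((\log h)')^2$.
\item[(iv)] (Donsker--Varadhan inequality~\cite{BLM13}) If $h\ge0$ and $\E e^{h(G,w)}\le K$ for every fixed $w$, then $\E h(G,W)\le I(G;W)+\log K$ for every random $W$.
\item[(v)] (Concentration on $SO(d)$~\cite{Mec19}) If $h$ is $1$-Lipschitz for the Frobenius norm and $O$ is uniform on $SO(d)$, then $\PP(|h(O)-\E h(O)|\ge t)\le2e^{-cdt^2}$.
\item[(vi)] (Spiked Gaussian matrices~\cite{BGN11}) Let $W$ and $u_i$ be as in Lemma~\ref{lem_shrink}, and fix $\theta_1>\dots>\theta_r>0$. Let $(\lambda_i,v_i)$ be the $i$th largest eigenpair of $W+\sum_j\theta_ju_ju_j^\top$. The following limits hold in probability as $d\to\infty$. We have $\norm W\to2$. If $\theta_i\le1$, then $\lambda_i\to2$. If $\theta_i>1$, then $\lambda_i\to\theta_i+1/\theta_i$, $\inner{v_i}{u_i}^2\to1-\theta_i^{-2}$, and $\inner{v_i}{u_j}\to0$ for $j\ne i$.
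\end{enumerate}
\end{lemma}

\end{document}
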